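# A Short Proof of the Conditions for Reconstructing a Graph from Path Traces

Claude

*Autonomous unpublished manuscript*

*Abstract*—A trace records which nodes lie on a path through a network, but not their order. Gripon and Rabbat proposed an algorithm that estimates a graph by counting how often pairs of nodes share a trace. For traces of three nodes, they determined exactly which edges and non-edges it recovers. This paper gives a short, self-contained proof of their characterization. We write the two counts that the algorithm compares as the sizes of two nested sets, and all four of their structural conditions follow from this inclusion and its case of equality. Their error probabilities for random graphs follow from the same criterion.

## I. INTRODUCTION

In telecommunication networks and in brain imaging, one can often observe which nodes take part in a transmission without observing the order in which they are reached [1]. Such an unordered set is called a "trace" of the underlying path. Gripon and Rabbat [2] estimate the network by arranging each trace so that frequently co-occurring nodes are consecutive. Their main result, Theorems 1 and 2 of [2], concerns the case where all traces of three nodes are observed. An edge is recovered exactly when it has the *unique neighbor* or the *strong triadic closure* property. A non-edge is recovered exactly when it has the *distinct neighbors* or the *weak triadic closure* property.

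Why these four properties? And does each need its own argument? The proof in [2] compares co-occurrence counts six times: once for the sufficiency of each property, and once for each of the two converses, which are argued by contradiction. It also uses two lemmas whose detailed proofs are omitted there. We make a single comparison. Because it is exact, it gives necessity and sufficiency together, for edges and non-edges alike. No result from [2] or elsewhere is assumed.

The closest previous work is [2] itself, and we know of no other proof of its theorems. The insertion rule (1) below is its Lemma 2. The inequality (2), without its case of equality, is the idea in its sketch of Lemma 3. Bastide et al. [3] studied the same data under the name "connected triples," starting, as we do, from the fact that such a triple spans at least two edges. Qi [4, Thm. 2.5] counted the triples through an edge and through a non-edge of a strongly regular graph. Qi [4, Lem. 4.7] and Kluk, La and Piecyk [5] also observed that the data cannot reveal an edge between two nodes whose other neighbors coincide, which explains why we can treat such an edge like a non-edge. The papers [3]–[5] ask which graphs are consistent with the data, rather than what the algorithm of [2] returns. Our contribution is to derive the whole characterization from one inclusion.

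Section II introduces traces, and Section III recalls the algorithm. Section IV proves the two theorems. Section V applies the argument to random graphs, and Section VI concludes.

## II. PATH TRACES AND THE RECONSTRUCTION PROBLEM

Let $G$ be a finite, simple, undirected graph on a known vertex set $V$. We write $(u,v)\in G$ when $u$ and $v$ are neighbors. In this paper, a *trace* is the vertex set of a path in $G$ on three distinct vertices; the path need not be induced. The problem is to recover the edges of $G$ from the set $\mathcal{T}_3$ of all traces. This is not always possible: a 4-cycle has the same traces as the complete graph on its vertices.

We say that a third vertex $x$ *completes* the pair $(u,v)$ if $\{u,v,x\}\in\mathcal{T}_3$. Three vertices form a trace exactly when they span at least two edges. Thus a third vertex

- completes an edge if and only if it is a neighbor of *at least one* endpoint;
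- completes a non-edge if and only if it is a neighbor of *both* endpoints.

## III. THE RECONSTRUCTION ALGORITHM

The algorithm of [2] builds a graph $\widehat{G}$ on $V$ as follows.

**Stage 1:** Give each pair $(u,v)$ the weight $M(u,v)$, the number of traces containing it. Equivalently, $M(u,v)$ is the number of vertices that complete it.

**Stage 2:** Start with no edges. For each trace, consider all ways of arranging its vertices in a path, and weigh each path by the sum of $M$ over its consecutive pairs. Insert into $\widehat{G}$ the edges of every path of maximum weight.

Arranging three vertices in a path amounts to discarding one of their three pairs, and the path has maximum weight exactly when the discarded pair is a lightest one. Hence the trace $\{u,v,z\}$ inserts $(u,v)$ if and only if one of the other two pairs is a lightest one, that is,

$$M(u,z)\le M(u,v)\quad\text{or}\quad M(v,z)\le M(u,v). \tag{1}$$

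## IV. CONDITIONS FOR EXACT RECONSTRUCTION

Fix distinct vertices $u$ and $v$. For any vertex $x$, let $N_x$ denote the set of neighbors of $x$ *other than $u$ and $v$*. Let $Z=N_u\cap N_v$ be the set of common neighbors of $u$ and $v$.

### A. Preliminaries

**Lemma 1.** *Suppose that $(u,v)\notin G$ or $N_u=N_v$. Then*

$$M(u,v)\le M(u,z)\quad\text{for every } z\in Z. \tag{2}$$

*Moreover, $(u,v)\in\widehat{G}$ if and only if both of the following hold:*

(A) $N_u\subseteq N_v$ *or* $N_v\subseteq N_u$;

(B) $N_z\subseteq Z$ *for some* $z\in Z$.

*Proof:* The set of vertices completing $(u,v)$ is $N_u\cap N_v$ for a non-edge and $N_u\cup N_v$ for an edge. By hypothesis, it is $Z$ in either case.

Let $z\in Z$. The vertices completing the edge $(u,z)$ are those of $N_u\cup N_z$, with $z$ removed and $v$ added. Since $Z\subseteq N_u\cup N_z$, we get

$$M(u,v)=|Z|\le |N_u\cup N_z|=M(u,z). \tag{3}$$

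Equality holds exactly when $N_u\cup N_z\subseteq Z$, that is, when $N_u\subseteq N_v$ and $N_z\subseteq Z$. Symmetrically, $M(u,v)\le M(v,z)$, with equality exactly when $N_v\subseteq N_u$ and $N_z\subseteq Z$. By (1), $(u,v)\in\widehat{G}$ if and only if one of these two equalities holds for some $z\in Z$. This is (A) together with (B). ∎

### B. Main Results

The next four definitions are those of [2], written in set notation.[^1] The first two concern edges.

**Definition 1.** An edge $(u,v)$ has the *unique neighbor* property if $N_u\ne N_v$.

**Definition 2.** An edge $(u,v)$ has the *strong triadic closure* property if $N_z\subseteq N_u\cup N_v$ for some $z\in Z$.

**Theorem 1** (Gripon and Rabbat)**.** *An edge $(u,v)$ of $G$ appears in $\widehat{G}$ if and only if it has the unique neighbor property or the strong triadic closure property.*

*Proof:* Suppose that $N_u\ne N_v$, say $x\in N_u\setminus N_v$. Then $(v,x)$ is a non-edge whose endpoints have the common neighbor $u$. Applying (2) to that pair gives $M(v,x)\le M(v,u)$, so by (1) the trace $\{u,v,x\}$ inserts $(u,v)$.

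If instead $N_u=N_v$, then Lemma 1 applies and (A) holds, so $(u,v)\in\widehat{G}$ if and only if (B) holds. Since $Z=N_u\cup N_v$, condition (B) is the strong triadic closure property. ∎

The other two definitions concern non-edges.

**Definition 3.** A non-edge $(u,v)$ has the *distinct neighbors* property if $N_u\not\subseteq N_v$ and $N_v\not\subseteq N_u$.

**Definition 4.** A non-edge $(u,v)$ has the *weak triadic closure* property if $N_z\not\subseteq Z$ for every $z\in Z$.

**Theorem 2** (Gripon and Rabbat)**.** *A non-edge $(u,v)$ of $G$ is absent from $\widehat{G}$ if and only if it has the distinct neighbors property or the weak triadic closure property.*

*Proof:* Lemma 1 applies, and the two properties are the negations of (A) and (B). ∎

Thus $\widehat{G}=G$ exactly when every edge meets the condition of Theorem 1 and every non-edge meets that of Theorem 2. The proofs allow $Z$ to be empty, and they do not use the standing assumptions of [2] that $G$ has more than three vertices and more than two edges.

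[^1]: In Definitions 1 and 4, the witnessing neighbor is a vertex other than $u$ and $v$. The definitions in [2] leave this implicit, but its Lemma 3 and its proofs use them in this sense. Without the restriction, every edge would satisfy Definition 1 and every non-edge would satisfy Definition 4. In Definitions 2 and 3, excluding $u$ and $v$ makes no difference.

## V. ERROR PROBABILITIES IN RANDOM GRAPHS

Conditions (A) and (B) also give the two error formulas of [2] together. Let $G$ be an Erdős–Rényi graph on $n$ vertices with edge probability $0<p<1$, and put $q=1-p$. Fix a set $S$ of $k$ vertices other than $u$ and $v$, and let $m=n-2-k$ count the remaining vertices.

The event $N_u=N_v=S$ has probability $p^{2k}q^{2m}$. The event that $Z=S$ and (A) holds has probability $p^{2k}(2q^m-q^{2m})$, since it says that $u$ and $v$ are joined to all of $S$ and at least one of them is joined to no remaining vertex. Given either event, (B) fails exactly when every vertex of $S$ has a neighbor among the remaining vertices. This involves no edge at $u$ or $v$, so it has probability $F_k=(1-q^m)^k$, with $F_0=1$. All these events are independent of whether $(u,v)\in G$. Summing over $S$ gives the missed detection and false alarm probabilities

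$$\mathbb{P}\big((u,v)\notin\widehat{G}\mid (u,v)\in G\big)=\sum_{k+m=n-2}\binom{n-2}{k}p^{2k}q^{2m}F_k,$$

$$\mathbb{P}\big((u,v)\in\widehat{G}\mid (u,v)\notin G\big)=\sum_{k+m=n-2}\binom{n-2}{k}p^{2k}(2q^m-q^{2m})(1-F_k).$$

These agree with equations (10) and (11) of [2].

## VI. DISCUSSION

The proof shows what drives the algorithm. A non-edge, or an edge without a unique neighbor, is a lightest pair in every trace that contains it. It can therefore be inserted only through a tie, and (A) and (B) say when a tie occurs. Every other edge shares a trace with a non-edge, and so is always inserted.

The identities in (3) rely on all traces being observed and on each having three vertices. The extensions to longer traces and to partial observations proposed in [2] are not addressed here.

### REFERENCES

[1] M. Rabbat, M. Figueiredo, and R. Nowak, "Network inference from co-occurrences," *IEEE Trans. Inf. Theory*, vol. 54, no. 9, pp. 4053–4068, Sep. 2008.

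[2] V. Gripon and M. Rabbat, "Reconstructing a graph from path traces," arXiv:1301.6916, Jan. 2013.

[3] P. Bastide, L. Cook, J. Erickson, C. Groenland, M. van Kreveld, I. Mannens, and J. L. Vermeulen, "Reconstructing graphs from connected triples," in *Proc. WG*, 2023, arXiv:2303.06609.

[4] Y. Qi, "Graph reconstruction from connected triples," arXiv:2309.10113, Sep. 2023.

[5] K. Kluk, H. La, and M. Piecyk, "Graph reconstruction with connectivity queries," arXiv:2407.07500, Jul. 2024.
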